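# Switching among minimum risk paths with polylogarithmic error on every arc

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mixed routing strategy for hazardous materials chooses an outgoing arc at random at each node. If $N$ shipments are routed independently, the exposure of an arc can miss its planned value by order $\sqrt N$. We give a randomized rule that correlates the routes and leaves the distribution of each one unchanged. In an acyclic network with $m$ arcs and arbitrary accident probabilities, with probability at least $1-\delta$ the error is $O(\log^2 m\,\log(mN/\delta))$ on every arc and over every period. The shipments share a destination and a strategy, but may have different origins and any sizes up to one. They are fixed in advance and revealed one at a time. In networks with cycles the bound holds for terminating strategies, with a factor that measures returns to the arc. For acyclic networks we also obtain schedules whose total risk does not exceed that of the fractional plan, and we extend the error bound to finite horizon Markov decision processes. An error of order $\log m$ is unavoidable.

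**Keywords:** routing, hazardous materials, risk equity, mixed strategies, unsplittable flows, discrepancy.

## 1. INTRODUCTION

When a hazardous material is shipped repeatedly, using a single minimum risk path places all the danger on the people who live along it. One therefore looks for a collection of routes that shares the risk fairly (Gopalan et al. (1990)).

Serafini (2006) showed how to plan such a sharing in the exact risk model, where an accident ends the trip. Let $p_e\in[0,1)$ be the accident probability on arc $e$ and $c_e$ the accident cost. A route $P=(e_1,\dots,e_r)$ has the *exposure vector*

$$\ell(P):=\sum_{j=1}^{r}\Big(\prod_{i<j}(1-p_{e_i})\Big)\chi_{e_j}\tag{1}$$

where $\chi_e$ is the unit vector of $e$. Its risk is $\sum_e p_ec_e\ell_e(P)$. Mean exposures of random routes to a destination $t$ satisfy the lossy flow constraints

$$\sum_{e\in\delta^+(i)}x_e-\sum_{e\in\delta^-(i)}(1-p_e)\,x_e=b_i\quad(i\ne t),\qquad x\ge0\tag{2}$$

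where $b_i$ is the amount shipped from node $i$. Risk can thus be minimized by linear programming, subject to a bound on expected length and a cap on each arc. The solution is a mixed strategy, which leaves each node with probabilities proportional to $x$. Serafini suggested carrying it out by switching among paths over successive shipments.

This paper asks how accurately that can be done. Independent choices leave errors of order $\sqrt N$ after $N$ shipments. Using the outgoing arcs of each node in rotation gives, without losses, an error bounded in $N$ (see Holroyd and Propp (2010)), but this error can be linear in the size of the network. For instance, let the origin serve $n$ nodes in turn, and let each of them alternate between the same two highways. If all begin with the first highway, it receives the first $n$ shipments.

We show that in every acyclic network with $m$ arcs the error can be kept within

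$$O\big(\log^2m\,\log(mN/\delta)\big)\tag{3}$$

shipments with probability $1-\delta$, on all arcs and over all periods at once. The bound does not depend on the accident probabilities, and each route has exactly the distribution prescribed by the strategy. Shipments with different origins and sizes can be routed on line, provided that they follow the same strategy and do not depend on the routes chosen earlier. If there are cycles, we assume that the strategy reaches $t$ with probability one. The bound for an arc is then multiplied by the expected number of times that a trip starting with this arc uses it.

The closest earlier work concerns special networks or final totals. For parallel arcs the question is the chairman assignment problem (Tijdeman (1980), Liu and Reis (2025)). Lossy networks of depth two correspond to assigning jobs to unrelated machines. There Lenstra et al. (1990) control the totals, and Bansal et al. (2022) control all periods off line.

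In general networks without losses, rounding the totals is the single source unsplittable flow problem with the arcs reversed. Dinitz et al. (1999) bound the excess on each arc by one shipment, and Morell and Skutella (2022) asked for a two-sided bound. A recent preprint (arXiv:2612.31717) obtains two-sided error $O(\log N)$ with no increase in cost. In its own setting this is sharper than (3). To our knowledge, no polylogarithmic additive bound has been published for general acyclic networks with losses, even for the totals. The on line statement also appears to be new without losses.

Our rule maintains a Gaussian vector whose distribution never changes. This idea comes from the on line vector balancing method of Liu, Sah and Sawhney (2022), which followed Alweiss et al. (2021). Their bounds are proportional to the Euclidean length of the vectors, and for a route with $r$ arcs this length can be $\sqrt r$. We avoid that factor by generating the route as a Brownian martingale. We then use the fact, found in Eldan and Lehec (2014), that a continuous martingale with bounded quadratic variation ends at the average of two Gaussian vectors. The main task is to find one covariance matrix with small diagonal that is large enough for nearly all routes from all origins.

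Section 2 provides the two matrix bounds needed for this. Section 3 describes the rule and proves the main result, Theorem 6. Section 4 applies it to equitable schedules and Markov decision processes, and shows its limits.

## 2. TWO SECOND MOMENT BOUNDS

Logarithms are to base two. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm.

Consider a Markov chain on a set $E$ of $m\ge2$ states, which stops with probability one from every starting state. Let $\nu\in\mathbb R^E$ count the visits to each state, including the initial one. Let $\mathbb P_e$ and $\mathbb E_e$ refer to the chain started at $e$, and put $\kappa_e:=\mathbb E_e\nu_e$. Under $\mathbb P_e$ the variable $\nu_e$ is geometric, so $\mathbb E_e\nu_e^2\le2\kappa_e^2$.

We need one matrix that dominates the second moments from all starting states. Their sum does so, but it can lose a factor $m$ on the diagonal. The first lemma loses only $O(\log^2m)$.

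**Lemma 1:** *There is a matrix $\Sigma$ such that $\mathbb E_f[\nu\nu^T]\preceq\Sigma$ for every $f\in E$, and $\Sigma_{ee}\le4\lceil\log m\rceil^2\kappa_e^2$ for every $e\in E$.*

Proof: Let $J:=\lceil\log m\rceil$. We cut the trajectory into $J$ pieces, at random sets of states that become progressively smaller.

Fix $\mu\in[0,1]^E$ and write $|\mu|:=\sum_f\mu_f$. For $\alpha\in[0,1]^E$, let $H$ contain each state $e$ with probability $\alpha_e$, independently of the other states and of the chain. Say that $e$ is *reached* if the chain visits $e$ and no state visited before the first visit to $e$ belongs to $H$. Put

$$\varphi_e(\alpha):=\sum_f\mu_f\,\mathbb P_f(e\text{ is reached})$$

Being reached is independent of belonging to $H$, and at most one state of $H$ is reached. Hence $\sum_e\alpha_e\varphi_e(\alpha)\le|\mu|$.

The functions $\varphi_e$ are polynomials. By Brouwer's theorem the map

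$$\alpha_e\mapsto\min\{1,\max\{0,\alpha_e+\varphi_e(\alpha)-2\}\}\qquad(e\in E)$$

has a fixed point. At this point $\alpha_e>0$ implies $\varphi_e\ge2$, and $\alpha_e<1$ implies $\varphi_e\le2$. Therefore

$$|\alpha|\le|\mu|/2,\qquad(1-\alpha_e)\,\varphi_e(\alpha)\le2\quad\forall e\tag{4}$$

Start from $\alpha^0:=(1,\dots,1)$. For $j=1,\dots,J-1$, let $\alpha^j$ be such a fixed point for $\mu=\alpha^{j-1}$. Then $|\alpha^{J-1}|\le2$, so (4) also holds for $\mu=\alpha^{J-1}$ and $\alpha^J:=0$. Draw independent sets $H_1,\dots,H_J$ with these probabilities.

The first piece begins at the initial state. Piece $j$ runs until the chain stops or is in $H_j$. In the latter case that visit is not counted in piece $j$, and piece $j+1$ begins with it. Pieces may be empty. Since $H_J$ is empty, their count vectors satisfy $\nu=\nu^1+\dots+\nu^J$.

Let $K^j_f$ be the second moment matrix of the counts of a chain started at $f$ and cut in this way at $H_j$. Whatever the initial state, piece $j$ begins at $f$ with probability at most $\alpha^{j-1}_f$. Indeed, for $j\ge2$ this requires $f\in H_{j-1}$. The strong Markov property and the independence of $H_j$ give

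$$\mathbb E[\nu^j(\nu^j)^T]\preceq\Sigma_j:=\sum_f\alpha_f^{j-1}K_f^j$$

By the Cauchy-Schwarz inequality, $\nu\nu^T\preceq J\sum_j\nu^j(\nu^j)^T$. So $\Sigma:=J\sum_j\Sigma_j$ has the first property.

A chain cut at $H_j$ counts $e$ only if $e$ is reached and $e\notin H_j$. From then on it counts $e$ no more often than the uncut chain does. By (4), $(\Sigma_j)_{ee}\le2\,\mathbb E_e\nu_e^2\le4\kappa_e^2$, which gives the second property. ∎

The next lemma turns bounds on conditional expectations into a bound that holds in all directions with high probability. It is an inequality of matrix John-Nirenberg type (compare Junge and Musat (2007)). We prove the form we need directly, using the dyadic decomposition of Rademacher and Menshov.

**Lemma 2:** *Let $d\ge2$ and $L:=\lceil\log d\rceil$. Let $Q_u=\int_0^uA_s\,ds$, where $A_s$ is a progressively measurable process of positive semidefinite $d\times d$ matrices. Suppose that*

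$$\mathbb E[Q_\infty-Q_\rho\mid\mathcal F_\rho]\preceq I\tag{5}$$

*for every stopping time $\rho$. Then $\mathbb P(\|Q_\infty\|>32hL^3)\le2^{-hL}$ for every integer $h\ge1$.*

Proof: Put $K:=2L$ and $\eta:=1/(2K(K+2))$. Define

$$Y_u:=\exp(\eta Q_u/2),\qquad\Psi_u:=\operatorname{tr}Y_u^2-d$$

The process $\Psi$ is continuous and nondecreasing, with $\Psi_0=0$ and derivative $\eta\operatorname{tr}(Y_uA_uY_u)$ almost everywhere.

Let $u\le u'$, and let $y$ be a unit eigenvector of $Q_u$. Jensen's inequality gives $y^TY_{u'}y\ge\exp(\eta\,y^TQ_{u'}y/2)\ge y^TY_uy$. Computing traces in an eigenbasis of $Q_u$, we obtain $\operatorname{tr}(Y_uY_{u'})\ge\operatorname{tr}Y_u^2$. Hence

$$\|Y_{u'}-Y_u\|_F^2\le\Psi_{u'}-\Psi_u\tag{6}$$

For $i=0,\dots,2^K$, let $\rho_i$ be the first time at which $\Psi\ge i$, or $\infty$ if there is none. Put $X:=\min\{\Psi_\infty,2^K\}$. Consider the dyadic intervals $(a,b]\subseteq(0,2^K]$ of lengths $1,2,\dots,2^{K-1}$, and let $D_{ab}:=Y_{\rho_b}-Y_{\rho_a}$. Applying (6) to each of the $K$ lengths gives

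$$\sum_{(a,b]}\|D_{ab}\|_F^2\le KX$$

Suppose that $\rho_i\le u<\rho_{i+1}$. By the binary expansion of $i$, the matrix $Y_u$ is the sum of $I$, of $Y_u-Y_{\rho_i}$, and of at most $K$ matrices $D_{ab}$ with $\rho_b\le u$. By (6), $\|Y_u-Y_{\rho_i}\|\le1$. Since $\operatorname{tr}(Y_uA_uY_u)=\|A_u^{1/2}Y_u\|_F^2$, the Cauchy-Schwarz inequality yields

$$\operatorname{tr}(Y_uA_uY_u)\le(K+2)\Big(2\operatorname{tr}A_u+\sum_{(a,b]:\,\rho_b\le u}\operatorname{tr}(D_{ab}A_uD_{ab})\Big)$$

Integrating up to $\rho_{2^K}$,

$$X\le\frac1{2K}\Big(2\operatorname{tr}Q_\infty+\sum_{(a,b]}\operatorname{tr}\big(D_{ab}(Q_\infty-Q_{\rho_b})D_{ab}\big)\Big)$$

Each $D_{ab}$ is bounded and known at time $\rho_b$. So (5) gives $\mathbb EX\le(2d+K\,\mathbb EX)/(2K)$, whence $\mathbb EX\le d$. If $\|Q_\infty\|\ge32L^3$, then $\eta\|Q_\infty\|\ge K$ and $\Psi_\infty\ge e^K-1\ge2^K$. By Markov's inequality,

$$\mathbb P(\|Q_\infty\|\ge32L^3)\le d\,2^{-K}\le2^{-L}\tag{7}$$

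Finally, let $\sigma_0:=0$, and let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which $\|Q_u-Q_{\sigma_{j-1}}\|=32L^3$. Conditionally on $\sigma_{j-1}<\infty$, the process restarted at $\sigma_{j-1}$ satisfies (5). Thus (7) gives $\mathbb P(\sigma_h<\infty)\le2^{-hL}$. If $\sigma_h=\infty$, the triangle inequality gives $\|Q_\infty\|\le32hL^3$. ∎

## 3. THE SWITCHING RULE

Consider a directed graph with a set $E$ of $m\ge2$ arcs, in which the destination $t$ is the only node without outgoing arcs.

**Definition 3:** *A Markov strategy $\pi$ assigns to each node other than $t$ a probability distribution on its outgoing arcs, in such a way that the resulting walk reaches $t$ with probability one from every node. This walk is called the route.*

Let $x^s$ be the mean of $\ell(P)$ for the route from $s$. Let $\mathbb E_e$ refer to a route that starts with arc $e$ and then follows $\pi$.

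The arcs actually entered by a vehicle, which stops at an accident, form a Markov chain as in Section 2. Its count vector satisfies $\mathbb E[\nu\mid P]=\ell(P)$. We take the numbers $\kappa_e$ from this chain. In an acyclic network they all equal one.

Besides the individual arcs, we may control $q\ge0$ further linear criteria, such as total risk, expected length or the risks borne by different districts. They are the rows of a $q\times m$ matrix $C$, scaled so that

$$\mathbb E_e\|C\ell(P)\|_2^2\le1\qquad\forall e\in E\tag{8}$$

Put $d:=m+q$ and $L:=\lceil\log d\rceil$. Let $z(P)\in\mathbb R^d$ consist of the numbers $\ell_e(P)/\kappa_e$ followed by $C\ell(P)$. There is a positive definite matrix $S$ with

$$\mathbb E_e[z(P)z(P)^T]\preceq S\quad\forall e,\qquad S_{ii}\le9L^2\quad\forall i\tag{9}$$

Indeed, Jensen's inequality and Lemma 1 give $\mathbb E_e[\ell(P)\ell(P)^T]\preceq\Sigma$. Let $\Sigma'_{ef}:=\Sigma_{ef}/(\kappa_e\kappa_f)$. By (8) and the Cauchy-Schwarz inequality, $S:=2\operatorname{diag}(\Sigma',I_q)+I_d$ satisfies (9). We fix any positive definite solution of (9).

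We first describe a way of drawing a single route, for a shipment of size $w\in(0,1]$. At each node the outgoing arcs are *tested* in a fixed order until one is accepted. Let $\theta$ be the probability under $\pi$ of the arc being tested, given that the earlier ones were rejected. If $\theta$ is zero or one, the outcome is immediate.

Otherwise, run a standard Brownian motion from zero until the time $\tau$ at which it leaves $(-\theta,1-\theta)$. Let $\xi$ be the exit point, and accept the arc if $\xi=1-\theta$. The *direction* $v$ of the test is the conditional mean of $wz(P)$ given acceptance, minus its conditional mean given rejection. Both means are conditional also on the earlier outcomes. The sums below run over the tests that are not immediate.

**Lemma 4:** *If the tests use independent Brownian motions, the route has the distribution prescribed by $\pi$, and*

$$\sum_j\xi_jv_j=w\,\big(z(P)-\mathbb Ez(P)\big)\tag{10}$$

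*Moreover, for each integer $h\ge1$, we have $\sum_j\tau_jv_jv_j^T\preceq32hL^3S$ with probability at least $1-2^{-hL}$.*

Proof: The upper end of the interval is hit first with probability $\theta$, which proves the first claim. A test changes the conditional mean of $wz(P)$ by $(1-\theta)v$ on acceptance and by $-\theta v$ on rejection. Summing these changes gives (10).

Join the Brownian pieces into one Brownian motion $B$, continued independently after the last test. Let $v(u)$ be the direction in use at time $u$, and zero after the last test. The directions are bounded, and $\sum_j\tau_j$ has finite mean. So $\int_0^uv\,dB$ is a martingale bounded in $L^2$. Its final value is (10), and its quadratic variation is $Q_u=\int_0^uv(s)v(s)^Tds$. For any stopping time $\rho$,

$$\mathbb E[Q_\infty-Q_\rho\mid\mathcal F_\rho]=\operatorname{Cov}\big(wz(P)\mid\mathcal F_\rho\big)$$

This vanishes if the route is complete at time $\rho$. Otherwise the route consists of a known initial part followed by a remainder $P'$. By (1), $z(P)$ is a known vector plus $\beta z(P')$, where $\beta\le1$ is the known probability of passing the initial part without accident. Given $\mathcal F_\rho$ and the first arc of $P'$, the rest of $P'$ follows $\pi$. Hence (9) gives

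$$\operatorname{Cov}\big(wz(P)\mid\mathcal F_\rho\big)\preceq\mathbb E[z(P')z(P')^T\mid\mathcal F_\rho]\preceq S$$

Now apply Lemma 2 to $S^{-1/2}Q_uS^{-1/2}$. ∎

The switching rule reads these Brownian motions from a vector $W$ that is passed from one shipment to the next. For $N$ shipments and $0<\delta<1$, put

$$\lambda:=\log(8dN/\delta),\qquad\Gamma_0:=32L^2\lambda\,S,\qquad\Delta:=24L^2\lambda\tag{11}$$

Initially $W$ is drawn from the Gaussian distribution $\mathcal N(0,\Gamma_0)$. Each shipment is then handled as follows.

1. Set $Z:=W$, $\Gamma:=\Gamma_0$ and $M:=0$.

2. Carry out the tests in order. For a test with direction $v\ne0$, compute
$$\omega:=\frac1{v^T\Gamma^{-1}v},\qquad\zeta:=\omega\,v^T\Gamma^{-1}Z$$
Let $B$ be a Brownian bridge from $0$ at time $0$ to $\zeta$ at time $\omega$, continued afterwards with independent Brownian increments. Decide the test by the exit of $B$, which occurs at time $\tau$. With $\tau':=\min\{\tau,\omega\}$, update
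$$Z:=Z-B_{\tau'}v,\qquad M:=M+B_{\tau'}v,\qquad\Gamma:=\Gamma-\tau'vv^T$$

3. If $\tau\ge\omega$, say that the shipment *overflows*. Its remaining tests use independent Brownian motions and make no updates. Tests with $v=0$ are always treated in this way.

4. When the route is complete, set $W:=Z-M$.

The number $\omega$ is the smallest one that makes $\Gamma-\omega vv^T$ singular. Thus $\Gamma$ is positive definite until an overflow occurs.

**Lemma 5:** *Suppose that $W$ has distribution $\mathcal N(0,\Gamma_0)$ before a given shipment. Then the tests, with their exit times, have the same joint distribution as in Lemma 4, and the new $W$ again has distribution $\mathcal N(0,\Gamma_0)$. If there is no overflow, $W$ decreases by $2w(z(P)-\mathbb Ez(P))$.*

Proof: By the *history* we mean the Brownian paths of the completed tests of this shipment, each up to its exit time. The history determines $M$, $\Gamma$ and the next test. We show by induction that, given the history, $Z$ has distribution $\mathcal N(0,\Gamma)$. This holds at step 1.

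Consider a test performed by step 2, and condition on the history. Then $\zeta$ has variance $\omega$, and $\operatorname{Cov}(Z,\zeta)=\omega v$. So $Z-\zeta v$ is independent of $\zeta$ and has covariance $\Gamma-\omega vv^T$. A Brownian bridge of duration $\omega$ whose endpoint has distribution $\mathcal N(0,\omega)$ is a standard Brownian motion. Hence $B$ is a standard Brownian motion, independent of $Z-\zeta v$, and the test has the required distribution.

The updated value of $Z$ is

$$(Z-\zeta v)+(B_\omega-B_{\tau'})\,v$$

Given $B$ up to time $\tau$, the increment $B_\omega-B_{\tau'}$ has distribution $\mathcal N(0,\omega-\tau')$, by the strong Markov property. The updated $Z$ therefore has conditional distribution $\mathcal N(0,\Gamma-\tau'vv^T)$. Tests performed by step 3 reveal nothing further about $Z$. This completes the induction.

The route ends after finitely many tests, at a moment determined by the history. At that moment $Z$ is conditionally symmetric, so $(M,Z)$ and $(M,-Z)$ have the same distribution. Throughout the shipment $M+Z$ equals the old $W$. Thus $Z-M$ is distributed as $-Z-M=-W$, and hence as $W$.

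Finally, $Z-M=W-2M$. Without overflow, $M$ is the sum in (10). ∎

We can now prove the main result.

**Theorem 6:** *Let $\pi$ be a Markov strategy, let $C$ satisfy (8), and let $\Delta=24\lceil\log d\rceil^2\log(8dN/\delta)$ with $d=m+q$. Let $N$ shipments, with origins $s_k$ and sizes $w_k\in(0,1]$, be fixed before the rule starts. The rule chooses the route $P_k$ without knowing the later origins or sizes, and $P_k$ has exactly the distribution of the route of $\pi$ from $s_k$. With probability at least $1-\delta$, simultaneously for all $0\le T'<T\le N$, the error*

$$\varepsilon:=\sum_{k=T'+1}^{T}w_k\big(\ell(P_k)-x^{s_k}\big)$$

*satisfies $|\varepsilon_e|\le\kappa_e\Delta$ for every arc $e$, and $\|C\varepsilon\|_\infty\le\Delta$.*

Proof: Let $W_k$ be the value of $W$ after $k$ shipments. By Lemma 5 and induction, every $W_k$ has distribution $\mathcal N(0,\Gamma_0)$, and every route has the stated distribution.

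Let $h:=\lceil\log(2N/\delta)/L\rceil$, so that $hL<\lambda$. If a shipment overflows, then $\Gamma_0-\sum_j\tau_jv_jv_j^T$ is not positive definite, and so the matrix inequality of Lemma 4 fails. This has probability at most $2^{-hL}\le\delta/(2N)$. With probability at least $1-\delta/2$, therefore, no shipment overflows. In that case

$$\sum_{k=T'+1}^{T}w_k\big(z(P_k)-\mathbb Ez(P_k)\big)=\tfrac12\,(W_{T'}-W_T)\tag{12}$$

Each coordinate of each $W_k$ is a centered Gaussian with variance at most $288L^4\lambda=\Delta^2/(2\lambda)$. It exceeds $\Delta$ in absolute value with probability at most $2e^{-\lambda}\le\delta/(4dN)$. There are $d(N+1)\le2dN$ such coordinates, so all of them are within $\Delta$ with probability at least $1-\delta/2$. The claim follows from (12) and the definition of $z$. ∎

The number of shipments need not be known. Put $R:=\lceil d/\delta\rceil$, and restart the rule on blocks of lengths $R^{2^j}$ with failure probabilities $\delta2^{-j-1}$, for $j=0,1,\dots$. Block $j$ contributes error $O(L^22^j\log R)$. Summing over the blocks, Theorem 6 holds for all $T$ at once with $O(\log^2d\,\log(dT/\delta))$ in place of $\Delta$.

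The fixed points in Lemma 1 need not be computed either. The first and second moments of $\ell(P)$ solve linear systems, because $\ell(P)=\chi_e+(1-p_e)\ell(P')$ when $P$ is $e$ followed by $P'$. Then (9) is a semidefinite feasibility problem whose feasible region is bounded and contains a ball of constant radius. For rational data it can be solved in polynomial time.

After this preparation and the initial Gaussian draw, a test costs $O(d^2)$ arithmetic operations, using rank one updates of $\Gamma^{-1}$. It also needs one draw of the exit time and exit point of a scalar Brownian bridge or motion. We assume exact real arithmetic and exact draws.

## 4. EQUITABLE SCHEDULES AND THEIR LIMITS

We return to the planning problem. Let the network be acyclic, and let $X$ be the polytope (2) with $b_i:=\sum_{k:s_k=i}w_k$. Each $y\in X$ defines a Markov strategy with probabilities proportional to $y$, chosen arbitrarily at nodes without flow. Induction in topological order shows that $y=\sum_kw_kx^{s_k}$ for this strategy.

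Theorem 6 therefore rounds any point of $X$. An argument of Swamy et al. (2025), which we repeat, also prevents any increase in total risk.

**Theorem 7:** *Let the network be acyclic, and suppose that $\|C\ell(P)\|_2\le1$ for every path $P$ ending at $t$. Take $\Delta$ from (11) with $\delta=1/2$. For every $x\in X$ there are paths $P_k$ from $s_k$ to $t$ such that $\hat x:=\sum_kw_k\ell(P_k)$ satisfies*

$$\sum_ep_ec_e\hat x_e\le\sum_ep_ec_ex_e,\qquad\|\hat x-x\|_\infty\le2\Delta,\qquad\|C(\hat x-x)\|_\infty\le2\Delta$$

*If all shipments have the same origin and size one, the last two bounds also hold with $\sum_{k\le T}\ell(P_k)-(T/N)x$ in place of $\hat x-x$, for every $T\le N$.*

Proof: Write $\|y\|_*:=\max\{\|y\|_\infty,\|Cy\|_\infty\}$. Let $y$ minimize risk over the points of $X$ with $\|y-x\|_*\le\Delta$. Applying Theorem 6 to the strategy of $y$ gives paths in the support of $y$ with $\|\hat x-y\|_*\le\Delta$. Hence $\|\hat x-x\|_*\le2\Delta$. The statement for identical shipments follows in the same way, since then $x^s=y/N$.

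For small $\gamma>0$, the point $y':=y+\gamma(x-\hat x)$ belongs to $X$, because $\hat x$ vanishes wherever $y$ does. Also

$$y'-x=(1-\gamma)(y-x)+\gamma(y-\hat x)$$

so $\|y'-x\|_*\le\Delta$. By the choice of $y$, the risk of $y'$ is at least that of $y$. This is the first inequality. ∎

Every choice of $N$ paths gives a point of $X$. So let $x$ minimize risk subject to caps on arc exposures and on the criteria. The schedule of Theorem 7 then has no more risk than the best schedule obeying those caps, and it exceeds each cap by at most $2\Delta$.

An accident is a particular kind of random transition, and the method allows others. Consider a finite horizon Markov decision process with a fixed initial distribution, with the period included in the state. For a Markov policy $\pi$, let $\ell(\pi)$ list the probabilities of using each state-action pair.

**Theorem 8:** *Suppose that there are $m\ge2$ state-action pairs. For every randomized Markov policy $\pi$ and every $N$, there are deterministic Markov policies $\sigma_1,\dots,\sigma_N$ such that*

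$$\Big\|\sum_{k\le T}\ell(\sigma_k)-T\,\ell(\pi)\Big\|_\infty\le24\lceil\log m\rceil^2\log(16mN)\qquad\forall\,T\le N$$

Proof: Apply Lemma 1 to the chain of state-action pairs under $\pi$. All $\kappa_e$ equal one, and we take $S:=\Sigma+I$. Draw a deterministic policy $\sigma$ by choosing an action independently at every state according to $\pi$. Use the tests of Section 3, taking the states in order of period, with $\ell(\sigma)$ in place of $wz(P)$. No trajectory repeats a state, so $\mathbb E\ell(\sigma)=\ell(\pi)$.

Only the covariance bound in Lemma 4 needs a new argument. Suppose that state $i$ is being tested at a stopping time $\rho$. The coordinates of $\ell(\sigma)$ at earlier states are already determined. The remaining ones form the vector $\mathbb E[\nu'\mid\sigma]$, where $\nu'$ counts the pairs that a trajectory uses at $i$ or at later states.

Given $\mathcal F_\rho$ and the first such pair, the trajectory continues as under $\pi$, because the actions at subsequent states have not yet been drawn. Jensen's inequality and Lemma 1 give

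$$\operatorname{Cov}\big(\ell(\sigma)\mid\mathcal F_\rho\big)\preceq\mathbb E[\nu'(\nu')^T\mid\mathcal F_\rho]\preceq S$$

The proofs of Lemmas 4 and 5 and of Theorem 6 now apply with $q=0$ and $\delta=1/2$. ∎

Thus a uniform mixture of $O(\epsilon^{-1}\log^2m\,\log(m/\epsilon))$ deterministic policies matches all state-action probabilities within $\epsilon$. The usual bound from independent sampling is $O(\epsilon^{-2}\log m)$.

The error in Theorem 6 cannot be made constant, even off line. We use the following result of Beck (1981). There is a constant $c>0$ such that, for infinitely many $n$, some set of $n$ points in the plane has this property: for every assignment of signs to the points, the signs in some axis-parallel rectangle have sum at least $c\log n$ in absolute value.

**Theorem 9:** *For infinitely many $n$ there are an acyclic network with $3n$ arcs and no losses, a Markov strategy and $n$ unit shipments such that every choice of routes has error $\Omega(\log n)$ on some arc over some initial period.*

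Proof: Take Beck's point set. After a small perturbation and a monotone change of each coordinate, its points are $(k,y_k)$, where $y$ is a permutation of $1,\dots,n$. Build a highway $h_1\to\dots\to h_n\to t$. Shipment $k$ has its own origin, with arcs to $h_{y_k}$ and to $t$, each of probability $1/2$.

Give point $k$ the sign $+1$ if shipment $k$ enters the highway, and $-1$ otherwise. After $T$ shipments, the error on the arc leaving $h_j$ is half the sum of the signs with $k\le T$ and $y_k\le j$. A rectangle is a signed combination of four such quadrants. Hence some error has absolute value at least $(c/8)\log n$. ∎

It also matters that the strategy chooses arcs node by node. Theorem 6 is false for an arbitrary lottery over paths.

**Example 1.** Take $n$ pairs of parallel arcs in series, without losses, and a Hadamard matrix $H$ of even order $n$. Path $i$ uses the upper arc of pair $j$ when $H_{ij}=1$, and the lower arc otherwise. Consider the uniform lottery over these $n$ paths.

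Suppose that $n/2$ shipments use path $i$ exactly $k_i$ times, for $i=1,\dots,n$. The error on upper arc $j$ is $\frac12\sum_i(k_i-\frac12)H_{ij}$. By orthogonality, the squares of these errors sum to $\frac n4\sum_i(k_i-\frac12)^2\ge n^2/16$. So some arc has error at least $\sqrt n/4$, however the shipments are assigned to these paths. The Markov strategy with the same mean exposures can be followed with error $O(\log^3n)$. ∎

## 5. CONCLUSION

In an acyclic network, the mixed strategies produced by the exact minimum risk linear program can be carried out by indivisible shipments with polylogarithmic error on every arc and over every period. This can be done on line without changing the distribution of any route, or off line without increasing the total risk. The on line rule also covers terminating strategies with cycles, at the price of the factors $\kappa_e$.

The result is asymptotic, and its constants are too large to improve on independent choices for small numbers of shipments. For acyclic networks and $N$ polynomial in $m$, the best possible worst case error lies between order $\log m$ and order $\log^3m$. The exact power remains open.
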